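# One computation is enough for competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith and Mundhenk proved that it is $\mathrm{NEXP}^{\mathrm{NP}}$-complete to decide whether one team in a partially observable stochastic game (POSG) can secure positive expected reward against another. We give a short proof that starts from Turing machines. The first team names a string, the second must exhibit a computation that refutes it, and the first team is paid whenever an error is caught. No tilings, penalties or balancing of rewards are needed.

## 1 Introduction

Bridge partners may agree on a system before the deal, but each then plays from a private view of the cards. How hard is it to tell whether a team has a system that works against every system of its opponents?

For POSGs without opponents, the question is NEXP-complete [1]. With two teams of $k\ge2$ agents each, Goldsmith and Mundhenk [2] showed that it is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. In their reduction each team presents a tiling. Either team could cheat, so the game checks both tilings, checks that they meet, and weighs the three checks against each other.

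We prove the same theorem while checking only one team. The first team presents an arbitrary bit string, so it has no way to cheat. The whole computation is the second team's responsibility. Every error then counts in the same direction, and positive expected reward just means that there is an error.

## 2 Definitions and Preliminaries

We write $[m]$ for $\{0,\dots,m-1\}$. Reductions are polynomial-time many-one reductions.

### 2.1 Partially observable stochastic games

We use the model of [2]. A POSG $\mathcal M=(I,S,s_0,A,O,t,o,r)$ has finite sets of agents $I$, states $S$, actions $A$ and observations $O$, and starts in state $s_0$. In state $s$, agent $i$ observes $o(s,i)$. If the agents then take the joint action $\vec a$, agent $i$ earns the integer $r(s,\vec a,i)$, and the next state is $s'$ with rational probability $t(s,\vec a,s')$. All three functions are given as tables, and $|\mathcal M|$ is the length of this description.

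A *policy* $\pi_i:O^*\to A$ determines the action of agent $i$ from its observations so far. The *performance* $\mathit{perf}_i$ is the expected total reward of agent $i$ in the first $|\mathcal M|$ steps.¹

**The competing agents problem for $2k$ agents:**

- *instance:* a POSG $\mathcal M$ with agents $1,\dots,2k$
- *query:* is it true that $\exists\pi_1,\dots,\pi_k\ \forall\pi_{k+1},\dots,\pi_{2k}:\ \bigwedge_{i=1}^k \mathit{perf}_i>0$?

Agents $1,\dots,k$ form the *first team*, and the others form the *second team*.

### 2.2 $\mathrm{NEXP}^{\mathrm{NP}}$

A language is in $\mathrm{NEXP}^{\mathrm{NP}}$ if a nondeterministic machine with a SAT oracle accepts it in time $2^{\mathrm{poly}}$. We need the standard $\exists\forall$ form of this class (see [3, 4]), and include its proof. For $y,z\in\{0,1\}^N$, let $\langle y,z\rangle$ be the $N$-letter word $(y_1,z_1)\cdots(y_N,z_N)$.

**Lemma 2.1** *Let $L\in\mathrm{NEXP}^{\mathrm{NP}}$. From $x$ one can compute in polynomial time a deterministic one-tape machine $D$ and a unary number $n\ge1$ such that, with $N=2^n$ and with $y,z$ ranging over $\{0,1\}^N$:*

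*(a) on every input $\langle y,z\rangle$, $D$ halts in fewer than $N$ steps and never leaves the input cells;*

*(b) $x\in L$ if and only if $\exists y\,\forall z$: $D$ accepts $\langle y,z\rangle$.*

**Proof** Let $Q$ be an oracle machine for $L$, clocked to halt in exponential time whatever answers it receives. The machine $D$ has $x$ in its finite control and simulates $Q$ on $x$, using $y$ and $z$ as two separate streams of bits. It reads all nondeterministic choices and oracle answers from $y$.

- After a "yes" to a formula $\varphi$, it reads an assignment from $y$ and rejects unless this satisfies $\varphi$.
- After a "no", it reads an assignment from $z$ and rejects if this satisfies $\varphi$.

If the simulation finishes, $D$ decides as $Q$ does. Working on extra tracks and never moving left of the first cell, $D$ takes at most $2^{\mathrm{poly}(|x|)}$ steps, however long the streams are. Choosing $N$ above this bound gives (a).

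The simulated path of $Q$ depends only on $y$, since $z$ can only cut it short. So $D$ accepts for all $z$ exactly when $y$ describes an accepting path on which every "yes" comes with a satisfying assignment and every "no" is true. Such a $y$ exists if and only if $x\in L$. $\square$

### 2.3 Transcripts

Following Meyer and Stockmeyer [5], we write a computation as a single word. Let $\Gamma$ consist of the tape symbols of $D$, the pairs (state, tape symbol) that mark the head, and a new letter $\triangleright$. A letter is *accepting* if it contains the accepting state.

Let $C_0,\dots,C_{N-1}\in\Gamma^N$ be the successive configurations of $D$ on $\langle y,z\rangle$, with the halting configuration repeated as needed. The *transcript* on $\langle y,z\rangle$ is
$$W_0W_1\cdots W_{N^2+N}\;=\;\triangleright\,\langle y,z\rangle\,C_0\,C_1\cdots C_{N-1}.$$
It contains an accepting letter if and only if $D$ accepts.

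**Lemma 2.2** *From $D$ one can compute in polynomial time a map $\delta:\Gamma^3\to\Gamma$ such that every transcript satisfies*
$$W_{j+N+1}=\delta(W_j,W_{j+1},W_{j+2})\qquad\text{for all } j\in[N^2].\tag{1}$$

**Proof** After $\triangleright$, the transcript consists of blocks of length $N$. Positions $j+1$ and $j+N+1$ describe the same cell in consecutive blocks.

Let $\delta(a,b,c)$ be the usual update of a cell $b$ with neighbours $a$ and $c$. If $b$ holds the head, it is updated by the instruction of $D$, or kept if $D$ has halted. Otherwise, if a head in $a$ or $c$ moves onto $b$, the new state is attached to $b$. Otherwise $b$ is kept. We treat $\triangleright$ as a head that moves right and enters the initial state, which turns $\langle y,z\rangle$ into $C_0$. Any triple on which this rule is ambiguous or undefined occurs in no transcript and gets an arbitrary value.

At the end of a block, one neighbour may belong to another block. That neighbour has no effect, because by Lemma 2.1(a) the head of $D$ never moves out of its block. $\square$

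## 3 Results

Our reduction uses three known devices. Revealing an address to an agent one bit at a time is due to Bernstein et al. [1]. From [2] we take the secret choice of a test, followed by suitably related addresses, including a comparison between the two teams. Checking one agent's tuple against a single entry from another agent is the two-prover test of Fortnow, Rompel and Sipser [6].

In related work, Allen [7] obtains $\mathrm{NEXP}^{\mathrm{NP}}$-completeness for a "self-preserving" notion of competition with teams of any size. Li, Zanuttini and Ventos [8] classify pure maxmin problems for players and teams in explicit and compactly represented extensive-form games. For the problem of Section 2.1 itself, the proof in [2] is the only one we know of.

We begin with the upper bound.

**Lemma 3.1** *The competing agents problem for $2k$ agents belongs to $\mathrm{NEXP}^{\mathrm{NP}}$ for each $k\ge1$.*

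**Proof** Let $H=|\mathcal M|$. Only histories of length at most $H$ matter, so a policy is a table of size $2^{\mathrm{poly}(H)}$. Given all the tables, each performance can be computed exactly in time $2^{\mathrm{poly}(H)}$ by summing over the state sequences of length at most $H$.

Guess the first team's tables. Then ask whether the second team has tables that make $\mathit{perf}_i\le0$ for some $i\le k$. Padded to length $2^{\mathrm{poly}(H)}$, this is an NP query. Accept if and only if the answer is no. $\square$

**Lemma 3.2** *The competing agents problem for $2k$ agents is $\mathrm{NEXP}^{\mathrm{NP}}$-hard for each $k\ge2$.*

**Proof** Let $L\in\mathrm{NEXP}^{\mathrm{NP}}$. Given $x$, compute $D$, $n$ and $\delta$ by Lemmas 2.1 and 2.2, and let $N=2^n$. Only three agents affect our game. Each is shown one number and gives one answer.

- The *proposer*, agent $1$, answers with a bit $e$.
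- The *letter agent*, agent $k+1$, answers with a letter $b\in\Gamma$.
- The *window agent*, agent $k+2$, answers with a triple $(a_0,a_1,a_2)\in\Gamma^3$.

The game secretly picks one of the six tests below and draws $j$ uniformly from $[2^m]$. It shows $j$ to the window agent, and $j+d$ to the proposer and the letter agent. The first team is paid if the test fails.

| test | $m$ | $d$ | passed if |
|---|---|---|---|
| start | $0$ | $0$ | $b=\triangleright$ |
| input | $n$ | $1$ | $b\in\{(e,0),(e,1)\}$ |
| copy (three tests) | $2n$ | $0$, $1$, $2$ | $b=a_d$ |
| step | $2n$ | $N+1$ | $b=\delta(a_0,a_1,a_2)$ and $b$ is not accepting |

To write this game as a small POSG $\mathcal M$, we add $j$ and $d$ bit by bit, lowest bit first. All numbers shown are at most $N^2+N$, so $\ell=2n+1$ bits suffice.

The states are $s_0$, two absorbing states $\mathsf{pass}$ and $\mathsf{fail}$, and the tuples $(T,h,\alpha,\beta,\gamma)$. Here $T$ is a test, $h\in\{0,\dots,\ell\}$ counts the bits shown, $\alpha$ and $\beta$ are the latest bits of $j$ and $j+d$, and $\gamma$ is the carry bit. The transitions are as follows.

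- From $s_0$, go to $(T,0,0,0,0)$ for a uniformly chosen test $T$.
- From $(T,h,\alpha,\beta,\gamma)$ with $h<\ell$, go to $(T,h+1,\alpha',\beta',\gamma')$. The bit $\alpha'$ is a fair coin if $h<m$ and is $0$ otherwise. With $d_h$ the bit of weight $2^h$ in $d$, the other two bits are given by $\beta'+2\gamma'=\alpha'+d_h+\gamma$.
- From $(T,\ell,\alpha,\beta,\gamma)$, go to $\mathsf{pass}$ if the current actions pass $T$, and to $\mathsf{fail}$ otherwise.

In a tuple state, the window agent observes $\alpha$, while the proposer and the letter agent observe $\beta$. All other observations are $0$. The common action set is $\{0,1\}\times\Gamma\times\Gamma^3$, and each of the three agents answers with the appropriate component. In $\mathsf{fail}$, each member of the first team earns $1$ and each member of the second earns $-1$. All other rewards are $0$.

There are $O(n)$ states and $k$ is fixed, so the tables of $\mathcal M$ can be written in polynomial time.

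When its answer is read, an agent that was shown $p$ has observed $00$ followed by the $\ell$ bits of $p$, whichever test is running. The policies of the three agents therefore amount to arbitrary tables of answers
$$y_p\in\{0,1\},\qquad w_p\in\Gamma,\qquad f(p)\in\Gamma^3\qquad(p\in[2^\ell]).$$
Say that the tables *pass* if they pass every test for every $j$ in its range. Each such pair of a test and a number $j$ has positive probability, and every run is absorbed within $\ell+3\le|S|\le|\mathcal M|$ steps. So all members of the first team have performance $0$ if the tables pass, and positive performance otherwise.

**Claim** *Fix the proposer's table and let $y=y_1\cdots y_N$. The second team can choose $w$ and $f$ so that the tables pass if and only if $D$ rejects $\langle y,z\rangle$ for some $z$.*

Suppose $D$ rejects $\langle y,z\rangle$, with transcript $W$. Put $w_p=W_p$ for $p\le N^2+N$ and $f(j)=(W_j,W_{j+1},W_{j+2})$ for $j\in[N^2]$. No other entries are ever read. The start, input and copy tests are passed by construction. The step test is passed because $W$ satisfies (1) and has no accepting letter.

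Conversely, suppose the tables pass. The start and input tests give $w_0\cdots w_N=\triangleright\langle y,z\rangle$ for some $z$. For every $j\in[N^2]$, the copy tests give $f(j)=(w_j,w_{j+1},w_{j+2})$. The step test then says that
$$w_{j+N+1}=\delta(w_j,w_{j+1},w_{j+2})$$
and that this letter is not accepting. So $w$ and the transcript $W$ on $\langle y,z\rangle$ have the same first $N+1$ letters and obey the same recurrence. Since $j+2<j+N+1$, induction gives $w_p=W_p$ for all $p\le N^2+N$. Hence $W$ has no accepting letter, and $D$ rejects. This proves the claim.

The first team can therefore secure positive performance exactly when there is a $y$ such that $D$ accepts $\langle y,z\rangle$ for all $z$. By Lemma 2.1(b), this holds exactly when $x\in L$. $\square$

The two bounds give the theorem of Goldsmith and Mundhenk.

**Theorem 3.3** *The competing agents problem for $2k$ agents is $\mathrm{NEXP}^{\mathrm{NP}}$-complete for each $k\ge2$.*

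## 4 Conclusion

Giving the whole computation to the second team reduces the hardness proof to one recurrence and one binary adder. Four parts of the argument in [2] are no longer needed:

- the $\Sigma_2$ tiling problem, whose completeness is stated there with only a pointer to a proof technique;
- the two tiling checkers and the link between them, built from four families of subgames;
- the exponentially large penalties, the equalized trajectory probabilities, and the cancellation of rewards between parts of the game;
- for the upper bound, the exponentially larger auxiliary POSG and the results on stationary policies.

The proof also gives slightly more than the theorem. Lemma 3.2 uses only one agent of the first team, and Lemma 3.1 does not depend on the teams having equal size. So the problem is already $\mathrm{NEXP}^{\mathrm{NP}}$-complete for one agent against any fixed number of at least two opponents, with rewards in $\{-1,0,1\}$. This is the one-against-many case asked about in [2]. Our reduction does not cover a single opponent, because the copy tests need two agents who cannot see each other's numbers.

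## Footnotes

¹ This is the definition given in words in [2]. The formula displayed there counts only the reward in the last of these steps. Our proofs hold under either reading, because the only state with nonzero reward in the reduction is absorbing.

## References

[1] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[2] J. Goldsmith and M. Mundhenk. Competition adds complexity. In *Advances in Neural Information Processing Systems 20*, pages 561–568, 2007.

[3] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

[4] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. arXiv:1401.5266, 2014.

[5] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In *13th Annual Symposium on Switching and Automata Theory*, pages 125–129, 1972.

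[6] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[7] M. Allen. Complexity of self-preserving, team-based competition in partially observable stochastic games. In *AAAI Fall Symposium Series*, 2015.

[8] J. Li, B. Zanuttini, and V. Ventos. The complexity of pure maxmin strategies in two-player extensive-form games. *Journal of Artificial Intelligence Research*, 82:241–284, 2025.
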